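# Prescribed-Time Stability in Switching Systems with Resets: Exact Switching Conditions for Nonlinear Lyapunov Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prescribed-time (PT) stability of switching systems with resets whose flows are multiplied by a blow-up gain. The theorems of Ochoa, Espitia and Poveda for these systems require Lyapunov functions comparable to a single power of the state. We remove this requirement. A switch may change the Lyapunov function through any $\chi\in\mathcal K_\infty$ such that $\chi(r)\ge r$ and $\chi(r)/r$ is nondecreasing for $r\ge1$. The number of switches is limited by a concave function of the integrated gain. For stable modes, a pointwise inequality and the divergence of a continued radical are together necessary and sufficient for PT input-to-state stability (ISS) of all systems with given Lyapunov data. When the concave function is sublinear, we also obtain an exact condition with unstable modes, taken over all chatter bounds. We give two applications: (a) a gain design for any finite family of $C^1$ ISS modes with continuous resets fixing the origin, under any continuous bound on the switching rate; and (b) the least gain order that tolerates logarithmic switching when the Lyapunov functions are bounded by two different powers.

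## I. INTRODUCTION

Prescribed-time control uses a gain that grows without bound to steer the state to zero by a chosen time [2]. Ochoa, Espitia and Poveda [1] extended this approach to switching systems with resets and inputs. Their Theorems 1 and 2 establish PT stability under blow-up versions of the average dwell-time (ADT) condition [3] and the average activation-time (AAT) condition. They assume Lyapunov functions bounded above and below by multiples of one monomial $|x|^p$, and they leave other bounds for future work. The framework has since been applied to concurrent learning with a larger family of gains [4].

Nonlinear Lyapunov estimates have been studied extensively for asymptotic stability [5]–[8]. The closest result is due to Liu, Tanwani and Liberzon [5]. Their dwell-time bound is finite when the time needed to undo the effect of one jump is bounded over all levels of the Lyapunov function. The converse theorem of Della Rossa and Tanwani [9] also lies in this regime. Outside it, every constant dwell time can fail [10], even for two simple polynomial modes (Example 1).

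One remedy is a dwell time that depends on the state [11], [12], which is unavailable when switching is exogenous. Sufficient conditions with time-dependent bounds on the switching appear in [13], [14], and ever longer waiting times are an old device in adaptive control [15]. To our knowledge, the exact rate at which dwell times must grow has not been determined. This rate matters in PT control, because increasing the gain lengthens all dwell times in the dilated time scale. Our contributions are the following.

(a) For stable modes, Theorem 1 decides which concave switching bounds guarantee the PT properties of [1] for all systems with given Lyapunov data. It contains [1, Thm. 1] and covers jumps whose recovery time is unbounded. For smooth $\chi$ with positive derivative, the condition is already necessary for smooth planar systems without resets.

(b) Theorem 2 includes unstable modes and contains [1, Thm. 2]. For sublinear switching bounds, its condition is necessary and sufficient in the same sense, over all chatter bounds. It does not involve the activation ratio or the growth rate of the unstable modes.

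(c) We evaluate the condition for three families of gains $\chi$. We also show that, for $C^1$ modes and continuous resets fixing the origin, ISS of each mode is enough to design a PT gain for a given switching rate.

Necessity refers throughout to the class of systems sharing the Lyapunov data. An individual system may tolerate faster switching.

Section II fixes the definitions. Section III analyzes a scalar comparison system, and Section IV proves the main results. Section V gives the applications, and Section VI concludes.

## II. PRELIMINARIES

A function $\beta(r,s)$ is of class $\mathcal{KL}$ if it is nondecreasing in $r$, nonincreasing in $s$, and tends to zero when $r\to0$ or $s\to\infty$. Continuity is not required. The class $\mathcal{KLL}$ is defined likewise with two time arguments. By Sontag's lemma [17], [18], every $\beta\in\mathcal{KL}$ satisfies

$$\beta(r,s)\le\alpha_1\big(\alpha_2(r)e^{-s}\big)\quad\text{for some }\alpha_1,\alpha_2\in\mathcal K_\infty. \tag{1}$$

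We write $g^{\circ n}$ for the $n$-th iterate of $g$ and $\mathbb I$ for an indicator function.

### A. Blow-Up Gains

A *gain* is a nondecreasing function $\mu:[0,\Upsilon)\to[1,\infty)$, with $\Upsilon<\infty$, such that

$$\mathcal T(t):=\int_0^t\mu(t')\,dt'\to\infty\quad\text{as }t\to\Upsilon.$$

We call $s=\mathcal T(t)$ the dilated time and put $\hat\mu=\mu\circ\mathcal T^{-1}$, so that $\hat\mu(s)\to\infty$. The gains of [1] are $\mu_k(t)=T^k/(\Upsilon-t)^k$, with $k\ge1$, $\mu_0\ge1$ and $\Upsilon=T\mu_0^{-1/k}$.

### B. Hybrid Solutions and PT Stability via Flows

Solutions are defined on hybrid time domains [16], with flow time $t$ and jump counter $j$. Inputs are measurable and locally bounded, and $|u|_{(t,j)}$ is the supremum of $|u|$ up to $(t,j)$. The target set of [1] is $\{x=0\}$, so its definitions take the following form.

**Definition 1.** Write $x_0=x(0,0)$ and $s=\mathcal T(t)$. A system is *PT-ISS$_F$* if there are $\beta\in\mathcal{KLL}$ and $\gamma_0\in\mathcal K$ such that every solution satisfies

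$$|x(t,j)|\le\beta(|x_0|,s,j)+\gamma_0(|u|_{(t,j)}).$$

It is *PT-S$_F$* if this holds for $u\equiv0$. It is *PT-ISS-C$_F$* if, with some $\beta_c\in\mathcal{KL}$,

$$|x(t,j)|\le\beta_c\big(\beta(|x_0|,s,j)+\gamma_0(|u|_{(t,j)}),\,s\big).$$

## III. PT STABILITY IN A CLASS OF SCALAR HYBRID SYSTEMS

### A. A Class of Blow-Up Switching Conditions

Let $\mathcal Q=\mathcal Q_s\cup\mathcal Q_u$ be a finite set of modes, partitioned into stable and unstable ones.

**Definition 2.** A *profile* is a continuous, concave, strictly increasing and unbounded function $\mathcal N:[0,\infty)\to[0,\infty)$ with $\mathcal N(0)=0$ and finite right derivative $\mathcal N'(0)$. For $i\ge1$, put

$$S_i=\mathcal N^{-1}(i),\qquad\theta_i=S_i-S_{i-1},$$

with $S_i=\theta_i=0$ for $i\le0$.

By concavity, the dwell times $\theta_i$ are nondecreasing, with limit $\bar\theta\in(0,\infty]$. Both $\mathcal N'(s)$ and $\mathcal N(s)/s$ decrease to $1/\bar\theta$. Thus $\bar\theta=\infty$ means that $\mathcal N$ is sublinear.

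Fix $N_0\ge1$, $T_0\ge0$ and $\tau_a>1$. A *schedule* is a compact hybrid time domain in the $(s,j)$ scale, with a mode assigned to each flow interval, such that any two ordered points satisfy

$$j_2-j_1\le\mathcal N(s_2)-\mathcal N(s_1)+N_0, \tag{2}$$

$$\int_{s_1}^{s_2}\mathbb I_{\mathcal Q_u}(q)\,ds\le\frac{s_2-s_1}{\tau_a}+T_0. \tag{3}$$

For $\mu=\mu_k$ and $\mathcal N(s)=s/\tau_d$, these are the BU$_k$-ADT and BU$_k$-AAT conditions of [1]. We will use two consequences.

- By concavity, any piece of a schedule, translated to start at $(0,0)$, is again a schedule.
- By (3), a flow interval in an unstable mode has length at most $H:=T_0/(1-1/\tau_a)$.

### B. The Comparison System and a Continued Radical

The *Lyapunov data* are constants $c,c_u>0$ and a function $\chi\in\mathcal K_\infty$ such that

$$\chi(r)\ge r\ \text{ for all }r,\qquad\chi(r)/r\ \text{ is nondecreasing on }[1,\infty). \tag{4}$$

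Put $h(y)=\ln\chi(e^y)$ and $\phi(y)=h(y)-y$. Then $h$ is an increasing homeomorphism of $\mathbb R$, and $\phi\ge0$ is nondecreasing on $[0,\infty)$. Along a schedule, the *level* $y$ evolves by

$$\frac{dy}{ds}=-c\ \ (q\in\mathcal Q_s),\qquad\frac{dy}{ds}=c_u\ \ (q\in\mathcal Q_u),\qquad y^+=h(y). \tag{5}$$

Hence $\phi(y)/c$ is the time needed to undo a jump made at level $y$.

For $b\ge0$, let $a_i=c\theta_i-b$ and

$$\mathcal R_n(b)=h^{-1}\Big(a_1+h^{-1}\big(a_2+\dots+h^{-1}(a_n)\big)\Big).$$

Our switching condition is

$$\sup_n\mathcal R_n(b)=\infty. \tag{D$_b$}$$

**Lemma 1.** Consider the recursion

$$y_i=h(y_{i-1})+b-c\theta_i. \tag{6}$$

(a) Condition (D$_b$) holds if and only if every orbit has a term $y_n\le0$ with $n\ge1$.

(b) If $\bar\theta=\infty$, then (D$_b$) fails if and only if some sequence $y_i\to\infty$ satisfies $y_i\le h(y_{i-1})+b-c\theta_i$ for all large $i$.

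**Proof:** Inverting the increasing maps in (6) shows that $y_n\le0$ exactly when $y_0\le\mathcal R_n(b)$. This gives (a).

A positive orbit satisfies $h(y_{i-1})>c\theta_i-b$, so it tends to infinity when $\bar\theta=\infty$. Conversely, take a sequence as in (b) that is positive and satisfies the inequality from index $I$ on. For large $y_0$, the orbit is positive up to index $I$ and exceeds the sequence there. By monotonicity it does so at all later indices. ∎

### C. Uniform Convergence along Schedules

**Proposition 1.** Suppose that one of the following holds:

- (A) $\mathcal Q_u=\emptyset$, $\phi(y)<c\bar\theta$ for all $y\in\mathbb R$, and (D$_0$) holds.
- (B) $\bar\theta=\infty$, and (D$_b$) holds for $b=(c+c_u)H$.
- (C) $\bar\theta<\infty$, and $\sup\phi/\bar\theta+(c+c_u)/\tau_a<c$.

Then there is $\beta_0\in\mathcal{KL}$ such that $e^{y(s,j)}\le\beta_0(e^{y(0,0)},s)$ along every schedule.

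**Proof:** Put $b=0$ in case (A) and $b=(c+c_u)H$ otherwise. Let $M=\lceil N_0\rceil$ and $h_b=h+b$. The proof has four steps.

*Step 1: Reduction to uniform attraction.* On each flow interval, both $y$ and $z:=y+cs$ increase by at most $b$. A piece with at most $J$ jumps therefore takes the level $y$ to at most

$$G_J(y):=h_b^{\circ J}(y+b).$$

This is an increasing homeomorphism of $\mathbb R$ with $G_J(y)\ge y$. It suffices to prove the following statement.

(U) For all $Y,E>0$ there is $\bar s$ such that, on every schedule, $y(0,0)\le Y$ implies $y\le-E$ at all points with $s\ge\bar s$.

Indeed, let $\beta_0(r,s)$ be the supremum of $e^y$ over all schedules and all points with time at least $s$, starting from the level $\ln r$. Set $\beta_0(0,s)=0$. This function has the required monotonicity, and it tends to zero in $s$ by (U). Before time $\bar s$ there are at most $J=\lceil\mathcal N(\bar s)+N_0\rceil$ jumps. Hence

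$$\beta_0(r,0)\le\max\{e^{-E},e^{G_J(\ln r)}\}\quad\text{for }0<r\le e^Y.$$

Thus $\beta_0$ is finite and tends to zero as $r\to0$.

In case (C), put $\nu=\sup\phi$. Inequalities (2)–(3) give

$$y(s,j)\le y(0,0)+\nu(\mathcal N(s)+N_0)-cs+(c+c_u)(s/\tau_a+T_0),$$

and (U) follows from $\mathcal N(s)/s\to1/\bar\theta$. From now on, assume (A) or (B).

*Step 2: Return to level zero.* We show that a schedule on which $y(0,0)\le Y$ and $y>0$ throughout has duration less than a number $D(Y)$.

Let $s_j$ be the time of the $j$-th jump and $\xi_j>0$ the level just before it. By (2), $s_j\ge S_{j-M}$. Define

$$v_j:=\xi_j+c(s_j-S_{j-M})\ge\xi_j.$$

From just before jump $j$ to just before jump $j+1$, the quantity $z$ increases by at most $\phi(\xi_j)+b$. Since $\phi(\xi_j)\le\phi(v_j)$, we obtain

$$v_1\le Y+b,\qquad v_{j+1}\le h(v_j)+b-c\theta_{j+1-M}.$$

Thus $v_M\le G_{M-1}(Y)$, and $v_{M+i}$ is at most the $i$-th term of the orbit of (6) starting at $G_{M-1}(Y)$. By Lemma 1(a), that orbit has a nonpositive term, with an index $n$ that does not depend on the schedule. Since every $v_j$ is positive, the schedule has fewer than $M+n$ jumps.

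At each jump $0<y\le z$, so $z^+=z+\phi(y)\le h(z)$. Consequently $cs<z\le G_{M+n}(Y)$, and we can take $D(Y)=G_{M+n}(Y)/c$.

*Step 3: Descent from level zero at late times.* Given $E>0$, we find $s^*$ with the following property. If $y\le0$ at a point with time $s_1\ge s^*$, then $y\le-E$ from a time that depends only on $E$ and an upper bound for $s_1$.

Suppose first that $\bar\theta=\infty$, and let $G=G_{M+1}$. The interval $[S_{l-1},S_l]$ contains at most $M+1$ jumps, so it contains a flow interval of length at least $\theta_l/(M+2)$. For large $l$ this length exceeds $H$, and the mode on that interval is stable. Crossing $[S_{l-1},S_l]$ then takes any level $y\le G(0)$ to at most

$$\epsilon_l:=G\Big(G(G(0))-\frac{c\theta_l}{M+2}\Big),\qquad\epsilon_l\to-\infty.$$

Choose $I$ such that this applies, and $G(\epsilon_l)\le-E$, for all $l>I$. Put $s^*=S_I$.

If $S_{i-1}\le s_1<S_i$, then $y\le G(0)$ on reaching time $S_i$. By induction, $y\le\epsilon_l\le0$ on reaching $S_l$, for every $l>i$. Therefore

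$$y\le G(\epsilon_l)\le-E\quad\text{for }s\in[S_l,S_{l+1}),\ l>i. \tag{7}$$

Suppose next that $\bar\theta<\infty$, so that (A) holds. Put $P=c\bar\theta$ and $E'=E+P(N_0+1)$. The maximum $\nu$ of $\phi$ on $[-E',PN_0]$ is less than $P$, so we can choose $s^*$ with $\varepsilon:=c-\nu\mathcal N'(s^*)>0$.

Consider a piece after $s^*$, of duration $\varsigma$, whose jumps all start at levels in $[-E',PN_0]$. By (2), the level increases over this piece by at most $PN_0-\varepsilon\varsigma$. We claim that, after the given point,

$$y\le\max\{PN_0-\varepsilon(s-s_1),\,-E\}.$$

We use induction on the number of jumps. All earlier jumps started at levels at most $PN_0$. If none started below $-E'$, the first bound applies. Otherwise the last such jump ended below $-E'+P$, and the current level is at most $-E'+P+PN_0=-E$. This proves the claim.

*Step 4: Conclusion.* At time $s^*$, the level is at most $Y^*=G_J(Y)$, where $J=\lceil\mathcal N(s^*)+N_0\rceil$. Apply Step 2 to the piece starting there. Unless the schedule ends first, the level is nonpositive at some time in $[s^*,s^*+D(Y^*)]$. Step 3 now gives (U). ∎

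## IV. PT-ISS IN R-SWITCHING SYSTEMS

### A. Model and Main Assumption

As in [1], an R-Switching system is a switching system with resets, and its switching is generated by timers. For $(\tau,\rho)\in[0,N_0]\times[0,T_0]$, the state may flow according to

$$\dot x=\mu f_q(x,u,\tau,\mu),\quad\dot\tau\in\big[0,\mu\,\mathcal N'(\mathcal T(t))\big],\quad\dot\rho\in\mu\big([0,\tau_a^{-1}]-\mathbb I_{\mathcal Q_u}(q)\big),\quad\dot q=0. \tag{8a}$$

When also $\tau\ge1$, it may jump according to

$$x^+=R_q(x),\qquad\tau^+=\tau-1,\qquad\rho^+=\rho,\qquad q^+\in\mathcal Q\setminus\{q\}. \tag{8b}$$

The maps $f_q$ and $R_q$ are continuous. If $\mathcal Q_u=\emptyset$, the timer $\rho$ plays no role.

Integrating the timers shows that every solution satisfies (2)–(3) in dilated time. Conversely, every switching signal satisfying (2)–(3) is generated by the timers. To see this, let $N_0-\tau$ be the maximum of $j_2-j_1-\mathcal N(s_2)+\mathcal N(s_1)$ over the pieces ending at the current point, and define $T_0-\rho$ in the same way from (3).

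Let $\Delta(\mu)$ be $0$, $1$, or $\mu^{-\ell}$ with $\ell>0$. We say that (8) has the *PT property* if it is PT-S$_F$, PT-ISS$_F$, or PT-ISS-C$_F$, respectively.

**Assumption 1.** There are $\underline\alpha,\overline\alpha,\gamma\in\mathcal K_\infty$ and continuous functions $V_q(x,\tau)$, of class $C^1$ where $x\ne0$, such that for $\tau\in[0,N_0]$:

(a) $\underline\alpha(|x|)\le V_q(x,\tau)\le\overline\alpha(|x|)$.

(b) For all $\eta\in[0,\mathcal N'(0)]$ and $\mu\ge1$, the inequality $V_q(x,\tau)>\gamma(\Delta(\mu)|u|)$ implies

$$\big\langle\nabla V_q,\,(f_q,\eta)\big\rangle\le\begin{cases}-cV_q,&q\in\mathcal Q_s,\\ c_uV_q,&q\in\mathcal Q_u.\end{cases}$$

(c) $V_{q'}(R_q(x),\tau-1)\le\chi(V_q(x,\tau))$ for $q'\ne q$ and $\tau\ge1$.

**Remark 1.** Any $\chi_0\in\mathcal K_\infty$ can be enlarged to satisfy (4). Take $\chi_1(r)=\max\{r,\chi_0(r)\}$ on $[0,\infty)$, and replace it on $[1,\infty)$ by $r\max_{1\le r'\le r}\chi_1(r')/r'$.

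Nonlinear decay rates are also covered, by a standard rescaling [19]. If $\dot U\le-\alpha(U)$ with $\alpha$ continuous and $0<\alpha(r)\le r$ for $r>0$, then $V=\exp\int_1^Udr/\alpha(r)$ is a $\mathcal K_\infty$ function of $U$ and satisfies $\dot V\le-V$.

### B. PT-ISS with Stable Modes

**Theorem 1.** Let $\mathcal Q_u=\emptyset$. Fix a gain, a profile, $N_0\ge1$, a choice of $\Delta$, and data $(c,\chi)$ satisfying (4). The following are equivalent:

(a) $\phi(y)<c\bar\theta$ for all $y\in\mathbb R$, and (D$_0$) holds.

(b) Every system (8) satisfying Assumption 1 with these data has the PT property.

(c) For every such system, each solution with $u\equiv0$ that is defined up to time $\Upsilon$ satisfies $x\to0$ as $t\to\Upsilon$.

If $\chi$ is smooth with $\chi'>0$ on $(0,\infty)$, the equivalence still holds when (c) is restricted to systems with two smooth planar modes and identity resets.

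**Proof:** Clearly (b) implies (c). Steps 1 and 2 show that (a) implies (b), and Step 3 shows that (c) implies (a).

*Step 1: An estimate in dilated time.* We use a scalar comparison argument, as in [7]. Let $V(s,j)$ be the value of $V_q$ along a solution, and take $\beta_0$ from Proposition 1(A). For ordered points $(s_1,j_1)$ and $(s,j)$, put $\bar v=\gamma(\Delta(\hat\mu(s_1))|u|_{(s,j)})$. We claim that

$$V(s,j)\le\max\big\{\beta_0(V(s_1,j_1),s-s_1),\ \beta_0(\bar v,0)\big\}. \tag{9}$$

Since $\Delta(\hat\mu(\cdot))$ is nonincreasing, Assumption 1(b) applies between these points whenever $V>\bar v$. The jump inequality always applies. If $V>\bar v$ throughout, then $\ln V$ is bounded by the solution of (5), which gives the first term. Otherwise, start the comparison at the last point where $V\le\bar v$. This gives the second term.

*Step 2: The bounds in the original time scale.* By (2), $j\le\mathcal N'(0)s+N_0$. Hence

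$$e^{-s/2}\le Ce^{-\varepsilon(s+j)} \tag{10}$$

for some $C,\varepsilon>0$. For $\Delta=0$ or $\Delta=1$, use (9) from the initial point. Assumption 1(a), (1) and (10) then give the bounds of Definition 1.

For $\Delta=\mu^{-\ell}$, apply (9) from time $0$ to $s/2$, and then from $s/2$ to $s$. With $r=\max\{|x_0|,|u|_{(s,j)}\}$, we get

$$V(s,j)\le\max\Big\{\beta_0\big(\beta_0(\max\{\overline\alpha(r),\gamma(r)\},0),\,s/2\big),\ \beta_0\big(\gamma(\hat\mu(s/2)^{-\ell}r),0\big)\Big\}.$$

The right-hand side is of class $\mathcal{KL}$ in $(r,s)$, because $\hat\mu\to\infty$. By Assumption 1(a) and (1), there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that

$$|x|\le\alpha_1\Big(e^{-s/2}\big[e^{-s/2}\alpha_2(|x_0|)+\alpha_2(|u|_{(s,j)})\big]\Big).$$

Applying (10) inside the bracket and substituting $s=\mathcal T(t)$ gives PT-ISS-C$_F$.

*Step 3: Necessity.* If (a) fails, then (6) with $b=0$ has an orbit that is bounded below. If (D$_0$) fails, this is Lemma 1(a). If $\phi(y_*)\ge c\bar\theta$, then the orbit from $y_*$ stays at or above $y_*$, because $\theta_i\le\bar\theta$.

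Take two scalar modes with

$$f_q=-cx,\qquad R_q(x)=\operatorname{sgn}(x)\chi(|x|),\qquad V_q=|x|,$$

and switch at the dilated times $S_0=0,S_1,S_2,\dots$. This signal satisfies (2) with $N_0=1$. If $x_0=e^{y_0}$, then $x=e^{y_i}$ just before the jump at $S_i$, so (c) fails. Appendix A reproduces the same orbit with smooth planar modes and no resets. ∎

**Remark 2.** For $\chi(r)=e^\nu r$ and $\mathcal N(s)=s/\tau_d$, we have $\mathcal R_n(0)=n(c\tau_d-\nu)$. Condition (a) is then the classical inequality $\tau_d>\nu/c$ of [3]. When $\phi$ is unbounded, Theorem 1 excludes every linear profile and identifies the admissible sublinear ones. In all cases, the answer is the same for every $N_0$.

### C. PT-ISS with Unstable Modes

**Theorem 2.** Fix a gain, a profile, $\tau_a>1$, a choice of $\Delta$, and data $(c,c_u,\chi)$ satisfying (4).

(a) Let $\bar\theta=\infty$. The PT property holds for all $N_0\ge1$, all $T_0\ge0$ and all systems (8) satisfying Assumption 1 with these data if and only if (D$_b$) holds for every $b\ge0$.

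(b) Let $\bar\theta<\infty$. The PT property holds for all such $N_0$, $T_0$ and systems if

$$\frac{\sup\phi}{\bar\theta}+\frac{c+c_u}{\tau_a}<c.$$

**Proof:** For sufficiency, repeat Steps 1 and 2 of the previous proof with cases (B) and (C) of Proposition 1.

For necessity in (a), suppose that (D$_b$) fails, and take an orbit of (6) with all $y_i>0$. Choose $L>0$ with $(c+c_u)L\ge2b$. Choose $I$ such that $c\theta_i\ge b$ and $\theta_i\ge\tau_aL$ for all $i>I$.

Use the scalar modes $f_1=-cx$ and $f_2=c_ux$, with the resets and Lyapunov functions of Step 3 above. For $i=I,I+2,I+4,\dots$, activate mode 2 on $[S_i,S_i+L)$. Use mode 1 at all other times. There are two jumps for every two units of $\mathcal N$, and (2) holds with $N_0=2$. Consecutive unstable intervals are at least $\tau_aL$ apart, so (3) holds with $T_0=L$.

Let $Y_i=\ln x$ just before the jump at $S_i$, and choose $x_0$ so that $Y_I=y_I$. By (4), $h(y+a)\ge h(y)+a$ for $y,a\ge0$. If $Y_i\ge y_i$, then, with $a_i=c\theta_i-b$,

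$$\begin{aligned}Y_{i+2}&=h\big(h(Y_i)+c_uL\big)-c(\theta_{i+1}+\theta_{i+2}-L)\\&\ge h(h(y_i))-a_{i+1}-a_{i+2}\\&=h(y_{i+1}+a_{i+1})-a_{i+1}-a_{i+2}\\&\ge h(y_{i+1})-a_{i+2}=y_{i+2}.\end{aligned}$$

Thus $x>1$ at a sequence of times tending to $\Upsilon$. ∎

**Remark 3.** Assumption 3 of [1] implies Assumption 1. In the notation of that paper, take a small $\varepsilon>0$ and

$$c=\min_qc_{q,3}-\varepsilon,\qquad c_u=\max_qc_{q,5}+\varepsilon,\qquad\gamma(r)=\varepsilon^{-1}\max_qc_{q,4}\,r^p,\qquad\chi(r)=r,$$

and replace $\ell$ by $\ell/p$. Theorem 1 then gives [1, Thm. 1] for every $\tau_d>0$, and the hypothesis of [1, Thm. 2] implies the inequality in Theorem 2(b). Our bounds depend on the gain only through $\mathcal T$ and a lower bound on $\hat\mu$. For $\mu_k$, the choice $\mu_0=1$ provides such a lower bound, so the bounds are uniform in $\mu_0$.

Theorem 2(b) is included for this comparison. It is essentially the condition of [5] in dilated time. Theorem 2(a), by contrast, allows every $\tau_a>1$ and every $c_u$.

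### D. Explicit Switching Conditions

The following corollary evaluates the tests of Theorems 1 and 2(a). It is proved in Appendix B.

**Corollary 1.** Let $\bar\theta=\infty$ and $b\ge0$. The formulas for $\chi$ below need only hold for large $r$.

(a) If $\chi(r)=Cr^d$ with $d>1$, then (D$_b$) holds if and only if

$$\int_0^\Upsilon\mu(t)\,d^{-\mathcal N(\mathcal T(t))}\,dt=\infty,\qquad\text{equivalently}\qquad\sum_i\theta_id^{-i}=\infty. \tag{11}$$

(b) Let $\chi(r)=r\exp(\nu(\ln r)^a)$ with $\nu>0$ and $0<a<1$, and let $\mathcal N(s)=\kappa((1+s)^{1-a}-1)$. Then (D$_b$) holds for $\kappa<\kappa^*$ and fails for $\kappa>\kappa^*$, where

$$\kappa^*=\frac{c^{1-a}}{\nu\,a^a(1-a)^{2-a}}.$$

(c) If $\chi(r)=\exp((\ln r)^d)$ with $d>1$, then (D$_b$) holds if and only if $\limsup_id^{-i}\ln\theta_i=\infty$.

As $a\to0$, the constant $\kappa^*$ tends to the classical frequency $c/\nu$. The calculation in (c) is essentially Herschfeld's convergence test for infinite radicals [20].

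## V. APPLICATIONS TO PT-CONTROL

### A. PT-Stabilization of Arbitrary ISS Modes

Let $f_q=g_q(x,\Delta(\mu)u)$, where $g_q$ is $C^1$ and $g_q(0,0)=0$. Let $R_q$ be continuous with $R_q(0)=0$. We assume no relation between the different modes.

**Proposition 2.** Suppose that $\dot x=g_q(x,v)$ is ISS for $q\in\mathcal Q_s$ and forward complete for $q\in\mathcal Q_u$.

(a) There is a profile for which the PT property holds for every gain and all $\tau_a>1$, $N_0\ge1$, $T_0\ge0$.

(b) If $\mathcal Q_u=\emptyset$, let $\varpi:[0,\Upsilon)\to[0,\infty)$ be any continuous function. There is a gain such that, for every $N_0$, the PT property holds over the signals with at most $N_0+\int_{t_1}^{t_2}\varpi\,dt$ switches in each interval $[t_1,t_2]$.

(c) The profile in (a) must depend on the modes. For every profile and gain, there are two smooth, globally asymptotically stable planar modes without resets for which PT-S$_F$ fails.

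**Proof:** We first verify Assumption 1. By [21], an ISS mode has a smooth function $U$ with $\mathcal K_\infty$ bounds and functions $\gamma_1,\alpha\in\mathcal K$ such that $U>\gamma_1(|v|)$ implies $\dot U\le-\alpha(U)$. We may assume $\alpha(r)\le r$, and Remark 1 gives $V_q$ with $c=1$.

By [22], a forward complete mode has a smooth proper function $U\ge0$ with $\dot U\le U+\sigma(|v|)$ for some $\sigma\in\mathcal K_\infty$. Let $V_q=|x|$ for $|x|\le1$ and $V_q=1+U$ for $|x|\ge2$, with a smooth convex interpolation in between. This function has $\mathcal K_\infty$ bounds. Suppose that $V_q>\max\{\overline\alpha(|v|),\sigma(|v|)\}$. For $|x|\ge2$, we get $\dot V_q\le2V_q$. For $|x|\le2$, we have $|v|<|x|$, so $|g_q|$ is at most a constant times $|x|$. There $\nabla V_q$ is bounded and $V_q\ge|x|/2$. Hence $\dot V_q\le c_uV_q$ for some $c_u$.

Finally, choose $\chi$ satisfying (4) with

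$$\chi(r)\ge\overline\alpha\big(\max\{|R_q(x)|:q\in\mathcal Q,\ |x|\le\underline\alpha^{-1}(r)\}\big).$$

(a) Write $h_b=h+b$. Choose nondecreasing numbers $\theta_i\ge i$ with $c\theta_i\ge h_i^{\circ i}(i)$, and let $\mathcal N$ be the corresponding piecewise linear profile. For $i\ge\max\{1,b,y_0\}$, the orbit of (6) satisfies $y_i\le h_b^{\circ i}(y_0)-c\theta_i\le0$. So (D$_b$) holds for every $b$, and Theorems 1 and 2(a) apply.

(b) Enlarge $\varpi$ so that it is continuous, nondecreasing, at least $1$, and not integrable. With the profile from (a), put $\mathcal T(t)=\mathcal N^{-1}(\int_0^t\varpi\,dt')$. Its right derivative is a gain, and the stated signals satisfy (2).

(c) Take $c=1$ and a smooth nondecreasing $\phi\ge0$ with $\phi(i-1)\ge\theta_i+1$ for all $i\ge1$. Put $\chi(r)=re^{\phi(\ln r)}$. The orbit of (6) with $b=0$ and $y_0=0$ satisfies $y_i\ge i$, so (D$_0$) fails. Apply the last assertion of Theorem 1. ∎

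Constant signals in $\mathcal Q_s$ are always admissible. For $\Delta=1$, ISS of the stable modes is therefore also necessary.

### B. Lyapunov Functions Bounded by Two Powers

Suppose that Assumption 1(b) holds, that $|R_q(x)|\le L|x|$, and that for some $0<p_1<p_2$,

$$c_1\min\{|x|^{p_1},|x|^{p_2}\}\le V_q\le c_2\max\{|x|^{p_1},|x|^{p_2}\}. \tag{12}$$

Treating $|x|\le1$ and $|x|\ge1$ separately gives Assumption 1(c) with $\chi(r)=C\max\{r^{1/d},r^d\}$, where $d=p_2/p_1$ and $C\ge1$.

Take the gain $\mu_k$ with $\mu_0=1$. Consider the signals whose number of switches satisfies the BU$_1$-ADT bound of [1],

$$N(t_1,t_2)\le\frac T{\tau_d}\ln\frac{T-t_1}{T-t_2}+N_0, \tag{13}$$

and which satisfy (3) for some $\tau_a>1$ if unstable modes are present.

**Proposition 3.** Under these assumptions, the PT property holds if

$$k\ge1+\frac{T\ln d}{\tau_d}. \tag{14}$$

In that case, $\mu_k(t)|x(t,j)|\to0$ as $t\to T$ along solutions with $u\equiv0$.

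**Proof:** For $k>1$, inequality (13) is (2) with

$$\mathcal N(s)=\frac{T}{\tau_d(k-1)}\ln\Big(1+\frac{(k-1)s}{T}\Big).$$

The integrand in (11) is $(T/(T-t))^{k-T\ln d/\tau_d}$. The integral diverges exactly when (14) holds, so Corollary 1(a) and Theorems 1 and 2(a) apply.

For $y\le0$ we have $h(y)=\ln C+y/d$. By (7), for some $\varepsilon>0$ and all large $l$, we get $\ln V\le-\varepsilon\theta_l$ on $[S_l,S_{l+1})$. For this profile, $\theta_l/S_{l+1}$ is bounded away from zero. Thus $x$ decays exponentially in $s$, whereas $\hat\mu_k(s)$ grows polynomially. ∎

**Example 1.** Let $d\ge2$ be an integer, take identity resets, and let

$$f_1(x)=(-x_1,\ -x_2+x_1^d),\qquad f_2(x)=(-x_1+x_2^d,\ -x_2).$$

The functions $V_1=x_1^{2d}+x_2^2$ and $V_2=x_1^2+x_2^{2d}$ satisfy (12) with $p_1=2$ and $p_2=2d$. Young's inequality gives $\langle\nabla V_q,f_q\rangle\le-V_q$. Hence (11) implies PT-S$_F$.

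For this particular system, (11) is also necessary. The positive quadrant is invariant. After a dilated time $\theta\ge\theta_1$ in mode 1,

$$x_2(\theta)\ge x_1(0)^d\,e^{-\theta}\,\frac{1-e^{-(d-1)\theta_1}}{d-1},$$

and the symmetric bound holds in mode 2. Start in mode 1 and alternate the modes at the times $S_i$. Let $y_0=\ln x_1(0)$, and let $y_i$ be the logarithm, at time $S_i$, of the coordinate driven during the preceding interval. Then

$$y_i\ge dy_{i-1}-\theta_i-C'$$

for a constant $C'\ge0$. If the series in (11) converges and $y_0>\sum_id^{-i}(\theta_i+C')$, then $y_i\to\infty$.

In particular, this system has unbounded solutions under BU$_k$-ADT switching with the matching gain $\mu_k$, for every $k$ and every $\tau_d$. No criterion based on a constant dwell time in the dilated scale can certify it. Under (13), it is PT-S$_F$ if and only if (14) holds.

## VI. CONCLUSIONS

The PT stability theorems of [1] extend to Lyapunov functions with arbitrary $\mathcal K_\infty$ bounds and nonlinear jump gains satisfying (4). For given Lyapunov data, the admissible concave switching profiles are characterized exactly for stable modes. With unstable modes, the same is true for sublinear profiles when all chatter bounds are considered. Non-concave profiles, and plants in which the gain multiplies only part of the vector field, are not treated here.

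## VII. APPENDIX

### A. Planar Systems without Resets in Theorem 1

Let $y_i\ge y_*$ be the orbit from Step 3, and put $r_0=\chi^{-1}(e^{y_*})$. Choose a smooth nondecreasing function $\zeta:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[r_0,\infty)$.

Use polar coordinates $(r,\vartheta)$. Let $\vartheta_1=0$, $\vartheta_2=\pi/2$, and $A_q=[\vartheta_q-\pi/8,\vartheta_q+\pi/8]$. Choose smooth functions $p_q(\vartheta)\in[0,1]$ on the circle, equal to $0$ on $A_q$ and to $1$ on the other arc. Define

$$V_q=r+p_q(\vartheta)\,\zeta(r)\,(\chi(r)-r).$$

Then $r\le V_q\le\chi(r)$, so $V_{q'}\le\chi(V_q)$. Moreover,

$$\partial_rV_q=(1-p_q\zeta)+p_q\zeta\chi'+p_q\zeta'(\chi-r)>0.$$

Define mode $q$, in dilated time, by

$$\frac{d\vartheta}{ds}=-K\zeta(r)\sin(\vartheta-\vartheta_q),\qquad\frac{dr}{ds}=-\frac{cV_q+\partial_\vartheta V_q\,(d\vartheta/ds)}{\partial_rV_q}.$$

This vector field equals $-cx$ near the origin, so it is smooth on $\mathbb R^2$. It satisfies $dV_q/ds=-cV_q$. Hence Assumption 1 holds with identity resets. Choose $K$ so large that, when $\zeta=1$, mode $q$ carries the other arc into $A_q$ within time $\theta_1$. The angle then remains in $A_q$.

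Start in mode 1 with $r=e^{y_0}$ and $\vartheta=0$, and switch at $S_0,S_1,\dots$. Suppose that just before the switch at $S_i$ the mode is $q$, the angle lies in $A_q$, and $r=e^{y_i}$. Since $r\ge r_0$, the new Lyapunov function has the value $\chi(e^{y_i})$. It decreases to $e^{y_{i+1}}\ge e^{y_*}$ during the next interval.

Throughout that interval, $\chi(r)\ge V_{q'}\ge e^{y_*}$, so $\zeta(r)=1$. As $\theta_{i+1}\ge\theta_1$, the angle ends in $A_{q'}$, where $r=V_{q'}=e^{y_{i+1}}$. By induction, the solution does not converge to zero. ∎

### B. Proof of Corollary 1

We use Lemma 1(b), and call a sequence of the kind described there *escaping*.

(a) For large $y$, $h(y)=dy+\ln C$. An escaping sequence eventually satisfies

$$d^{-i}y_i\le d^{-(i-1)}y_{i-1}-d^{-i}(c\theta_i-b-\ln C).$$

Its positivity forces $\sum_i\theta_id^{-i}<\infty$. Conversely, if this series converges, then $y_i=\sum_{l>i}d^{i-l}(c\theta_l+|\ln C|)$ is escaping.

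The two conditions in (11) are equivalent because the integral equals $\int_0^\infty d^{-\mathcal N(s)}ds$, and the contribution of $[S_{i-1},S_i]$ lies between $\theta_id^{-i}$ and $\theta_id^{1-i}$.

(b) For large $y$, $h(y)=y+\nu y^a$. Also $1+S_i=(1+i/\kappa)^{1/(1-a)}$, so

$$K_i:=\nu S_{i-1}^a/\theta_i\to K:=\nu\kappa(1-a),\qquad\sum_i\theta_i/S_i=\infty.$$

With $Y_i=y_i/S_i$, the inequality defining an escaping sequence becomes

$$Y_i-Y_{i-1}\le\frac{\theta_i}{S_i}\Big(K_iY_{i-1}^a-Y_{i-1}-c+\frac b{\theta_i}\Big). \tag{15}$$

The maximum of $KY^a-Y$ over $Y>0$ is $(1-a)a^{a/(1-a)}K^{1/(1-a)}$, which equals $c$ at $\kappa=\kappa^*$.

If $\kappa<\kappa^*$, the bracket in (15) is eventually below a negative constant. Then $Y_i$ becomes negative, so no escaping sequence exists. If $\kappa>\kappa^*$, the constant sequence $Y_i=(aK)^{1/(1-a)}$ satisfies (15) for large $i$, and $y_i=Y_iS_i$ is escaping.

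(c) For large $y$, $h(y)=y^d$. An escaping sequence eventually satisfies $y_i\le y_{i-1}^d$ and $c\theta_i-b\le y_{i-1}^d$. Hence $\ln\theta_i=O(d^i)$.

Conversely, suppose that $c\theta_i\le Y^{d^i}$ for some $Y>1$ and all $i$. Then $y_i=2^{1/(d-1)}Y^{d^i}$ satisfies $y_{i-1}^d=2y_i\ge y_i+c\theta_i$, and so it is escaping. ∎
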